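# Comparing Markov Chains on Catalan Structures without Paying for Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classical bound on the mixing time of the flip chain on triangulations of a convex $(n+2)$-gon comes from comparing it with the corner-flip chain on Dyck paths. Under the standard bijection, one corner flip can require $n-1$ diagonal flips, and the comparison loses a factor of order $n$. We ask whether this loss belongs to the two chains or only to the method.

We prove that the Dirichlet form of corner flips is at most an absolute constant times that of diagonal flips, while the best constant in the opposite direction is $\Theta(n^2)$. We also define tower moves for triangulations and show that, unlike the tower moves for lozenge tilings, they change the Dirichlet form by only a constant factor. Both constant-factor bounds come from a comparison theorem for rotations of $d$-ary trees in which the lengths of the paths play no role. Its proof rests on a Hardy inequality. As an application, the flip chain on non-crossing spanning trees of $n+1$ points in convex position mixes in $O(n^3\log^2 n)$ steps, improving the published bound of $O(n^8\log n)$.

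## 1 Introduction

The comparison method of Diaconis and Saloff-Coste [8] transfers information from a Markov chain that is understood to one that is not. Each move of the known chain is simulated by a path of moves of the unknown chain. The resulting bound charges for the length of these paths and for their congestion. When the known chain has long moves, the first charge is large even if such moves are rarely available.

Randall and Tetali [16] present two applications of this kind. The first compares the tower moves of Luby, Randall and Sinclair [11] on lozenge tilings with single-site moves. It loses a factor $H^2$, where $H$ is the height of the tallest tower. The second, due to McShine and Tetali [13], compares corner flips on Dyck paths with diagonal flips on triangulations of a convex $(n+2)$-gon. It loses a factor of order $n$. Together with Wilson's analysis of the Dyck chain [18], it shows that the triangulation chain mixes in $O(n^5\log n)$ steps.

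Later progress on triangulations has come from decomposing the state space directly. Eppstein and Frishberg [10] obtained $\tilde O(n^3)$, and Alev, Frishberg, Sarantis and Tetali [1] obtained $\tilde O(n^{5/2})$. Molloy, Reed and Steiger [15] proved a lower bound of $\Omega(n^{3/2})$. Comparison with lattice paths has remained in use for other structures, such as non-crossing spanning trees [2]. As far as we know, however, the constant in the original comparison has not been improved, and nobody has asked for its true order.

For tilings the loss can be real. Take the region whose tilings are the $H+1$ heights of a single column of cubes. With the height as test function, the two Dirichlet forms have ratio of order $H^2$. For triangulations the loss also looks real. Some corner flips replace every diagonal, so every choice of canonical paths loses a factor of order $n$.

We show that the true comparison constant is nevertheless bounded (Theorem 6). Hence the $j$-th eigenvalue gap of the triangulation chain is at least a fixed multiple of that of the Dyck chain, for every $j$, and likewise for the log-Sobolev constants. The same holds for $d$-ary trees, with a constant depending on $d$. No bijection can improve the binary result by more than a constant factor. In the reverse direction, we show that the best constant for binary trees under the standard bijection is $\Theta(n^2)$ (Theorem 7).

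The same phenomenon occurs for other long moves. Triangulations have their own tower moves, in which a triangle pivots about one of its sides through an entire fan. We prove that the heat-bath chain on these towers and the flip chain have the same Dirichlet form up to absolute constants (Theorem 8). We also prove that any one rule for rewriting a piece of a $d$-ary tree is dominated by rotations, with a constant independent of the size of the rule (Theorem 9).

These are inequalities for all functions, so it does not suffice that long paths are exponentially rare. A function may be concentrated on the trees where the paths are long. If those trees also contain deep complete subtrees, nothing in a bounded neighborhood of the move need reveal that it is rare. Our main tool is a Hardy inequality (Proposition 3) that handles this case. It says that a function cannot concentrate on the trees containing a fixed large pattern unless it varies under rotations. Rotations at all depths are used, but with summable weights. We apply the inequality to the *gradient* of the test function along a long move, inside a subtree that the move carries along unchanged.

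The paths behind Theorem 6 are those of [13]; only their analysis is new. The transport flows of [1] also exploit average rather than maximum path length, but they control differences between averages over large sets. Our step of absorbing the contribution of a rare event is similar in spirit to the constrained Poincaré inequalities for kinetically constrained models [12].

Our constants are large and we make no attempt to optimize them. We do not improve the mixing time bound of [1] for triangulations. We do improve the bound of Anand et al. [2] for non-crossing spanning trees in convex position, from $O(n^8\log n)$ to $O(n^3\log^2 n)$ (Corollary 11).

Section 2 proves the Hardy inequality and the comparison theorem. Sections 3 and 4 apply them to Dyck paths and to tower moves. Section 5 treats rewriting rules and non-crossing spanning trees.

## 2 A comparison theorem for rotations

**• Dirichlet forms and mixing rates**

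All our chains are symmetric, so the stationary distribution $\pi$ is uniform on the finite state space $\Omega$. The Dirichlet form of a chain $P$ is
$$\mathcal E_P(f)=\frac1{2|\Omega|}\sum_{x,y}P(x,y)\,(f(x)-f(y))^2 .$$
Let $1=\lambda_0\ge\lambda_1\ge\cdots$ be its eigenvalues. Its log-Sobolev constant $\alpha(P)$ is the largest $\alpha$ such that $\alpha\,\mathrm{Ent}_\pi(f^2)\le\mathcal E_P(f)$ for all $f$. If $\mathcal E_{\tilde P}\le A\,\mathcal E_P$, then the variational characterizations give
$$1-\lambda_j(P)\ge\frac{1-\lambda_j(\tilde P)}A\quad\text{for all }j,\qquad \alpha(P)\ge\frac{\alpha(\tilde P)}A. \tag{1}$$
If $P$ has no negative eigenvalues, its total variation mixing time satisfies [9, 14]
$$\tau(\epsilon)=O\!\left(\alpha(P)^{-1}\big(\log\log|\Omega|+\log(1/\epsilon)\big)\right). \tag{2}$$

**• trees, rules and rotations**

Fix $d\ge2$. A *tree* is either a leaf $\bullet$ or an ordered tuple $(A_1,\dots,A_d)$ of trees. A *node* is an internal vertex, and the *size* $|x|$ of a tree $x$ is its number of nodes. Let $\Omega_n$ be the set of trees of size $n$.

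Vertices have *addresses*, which are words over $\{1,\dots,d\}$, and $|u|$ denotes the length of the address $u$. We identify a tree with the set of addresses of its nodes. The *right spine* consists of the nodes with addresses of the form $dd\cdots d$, including the root. The *comb* $c_k$ is the tree of size $k$ whose nodes all lie on the right spine.

Write $s[\mathbf A]$ for the tree obtained by substituting the trees of a list $\mathbf A$ for the leaves of $s$, from left to right. Let $s$ and $t$ have the same size $k\ge1$, and put $us=\{uv:v\in s\}$. If $x\supseteq us$, the subtree of $x$ at $u$ equals $s[\mathbf A]$ for a unique $\mathbf A$. *Applying the rule $s\to t$ at $u$* replaces this subtree by $t[\mathbf A]$. This is a bijection from $\{x:x\supseteq us\}$ to $\{x:x\supseteq ut\}$.

A *rotation at $u$* is the application at $u$ of a rule $s\to t$ with $|s|=|t|=2$ and $s\ne t$. It changes the subtrees at two or more children of $u$ and nothing outside the subtree at $u$. So the trees before and after a rotation determine $u$. Under the usual duality, trees of size $n$ are dissections of a convex polygon into $n$ faces with $d+1$ sides each, and rotations are diagonal flips (see [17] for $d=2$).

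We work with finitely supported functions on the set of all trees, extending functions on $\Omega_n$ by zero. Put $\|f\|^2=\sum_xf(x)^2$. Define
$$\mathcal E_u(f)=\sum_{(x,y)}(f(x)-f(y))^2,$$
where the sum is over ordered pairs related by a rotation at $u$. For $\rho>1$ let
$$\mathcal E(f)=\sum_u\mathcal E_u(f),\qquad \mathcal E^{\rho}(f)=\sum_u\rho^{-|u|}\,\mathcal E_u(f).$$
From now on $P$ is the lazy random walk by rotations on $\Omega_n$. Every tree has $(d-1)(n-1)$ neighbors, so $\mathcal E_P(f)=\mathcal E(f)/\big(4(d-1)(n-1)|\Omega_n|\big)$.

**Lemma 1** *(i) A tree of size $k$ with $j$ nodes off its right spine can be turned into $c_k$ by $j$ rotations.*

*(ii) Suppose that rotations at $v_1,\dots,v_m$ turn $s$ into $t$. Let $x'$ be the result of applying $s\to t$ to $x$ at $u$. Then*
$$\sum_{x\supseteq us}(f(x)-f(x'))^2\le m\sum_{l=1}^m\mathcal E_{uv_l}(f).$$

**Proof.** If $j>0$, some node of the right spine has a child that is a node and is not its last child. Rotating this child into the last position adds one node to the right spine. This proves (i). For (ii), the rotations at $uv_1,\dots,uv_m$ turn $x$ into $x'$, and each of these steps is injective in $x$. Apply Cauchy–Schwarz along the path. □

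**• a Hardy inequality**

Fix a finitely supported function $g$. For a set $S$ of addresses let
$$\mu(S)=\sum_{x\supseteq S}g(x)^2 .$$
Any two trees $s,t$ of size $k\geq 1$ are joined through $c_k$ by at most $2k$ rotations. So Lemma 1 gives
$$\mu(us)\le2\mu(ut)+8k^2\sum_{|v|<k}\mathcal E_{uv}(g). \tag{3}$$
Thus, up to a factor of two and an energy term, the weight of a pattern depends only on its size. Let
$$N_j=\sum_{|u|=j}\mu(\{u\})$$
be the number of nodes at depth $j$, summed over trees with the weights $g^2$. The trivial bound is $N_j\le d^j\|g\|^2$. The next lemma replaces $d$ by any number greater than one.

**Lemma 2** *Let $b>1$ and $\rho=\sqrt b$. There are constants $q$ and $C$, depending only on $b$ and $d$, such that for all finitely supported $g$ and all $j\geq0$,*
$$N_j\le(j+1)^q\,b^j\left(\|g\|^2+C\,\mathcal E^\rho(g)\right).$$

**Proof.** We first show that $(N_j)$ is approximately log-convex. Fix $j\ge0$ and $r\ge1$. For $|u|=j$, let $Z_u(x)$ be the number of words $v$ of length $r$ with $uv\in x$. It vanishes unless $u\in x$. By Cauchy–Schwarz,
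$$N_{j+r}^2=\Big(\sum_{|u|=j}\sum_{x\ni u}g(x)^2Z_u(x)\Big)^2\le N_j\sum_{|u|=j}\ \sum_{|v|=|w|=r}\mu(\{uv,uw\}).$$

Given $v$ and $w$, let $w'$ be what remains of $w$ after its longest common prefix with $v$ is removed, and let $i=|w'|$. The prefixes of $v$ and of $w$ together form a tree $s$ of size $r+i+1$. The prefixes of $vw'$ form a tree $t$ of the same size. Hence (3) gives
$$\mu(\{uv,uw\})\le2\mu(\{uvw'\})+8(2r+1)^2\sum_{|z|\le2r}\mathcal E_{uz}(g).$$
The map $(v,w)\mapsto vw'$ is injective. Indeed, the length of $vw'$ gives $i$, and $w$ consists of the first $r-i$ letters of $v$ followed by $w'$. Summing over $u$, $v$ and $w$, we obtain
$$N_{j+r}^2\le N_j\Big(2\sum_{i=0}^rN_{j+r+i}+8(2r+1)^2d^{2r}\rho^{\,j+2r}\,\mathcal E^\rho(g)\Big). \tag{4}$$

We now compare $(N_j)$ with a strictly log-concave sequence. Choose $\delta\in(0,1)$ so small that $d^{2\delta}\rho^{1+\delta}<b$. Then choose $q$ so large that
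$$\frac{2b}{b-1}\Big(1-\frac{\delta^2}4\Big)^q\le\frac12 .$$
Put $\phi(j)=(j+1)^qb^j$ and $M=\max_jN_j/\phi(j)$. Since $N_j=0$ for large $j$, the maximum is attained at some $J$. We may assume $M>0$. If $J=0$, then $M=N_0\le\|g\|^2$ and we are done.

Suppose $J\ge1$, and let $r=\lceil\delta J\rceil\le J$. Then $r/(J+1)\ge\delta/2$, so
$$\phi(J-r)\,\phi(J+r)\le\Big(1-\frac{\delta^2}4\Big)^q\phi(J)^2 .$$
Also $\sum_{i=0}^r\phi(J+i)\le\frac b{b-1}\phi(J+r)$ and $\phi(J-r)\le\phi(J)$. Applying (4) with $j=J-r$ therefore gives
$$M^2\phi(J)^2\le\tfrac12M^2\phi(J)^2+8M\phi(J)\,(2r+1)^2d^{2r}\rho^{J+r}\,\mathcal E^\rho(g).$$
It follows that
$$M\le16(2r+1)^2d^{2r}\rho^{J+r}b^{-J}\,\mathcal E^\rho(g).$$
By the choice of $\delta$, the coefficient is bounded uniformly in $J$. □

**Proposition 3** *Let $1\le\theta<d$ and $\epsilon>0$. There are $K\ge1$, $\rho>1$ and $C$, depending only on $d,\theta,\epsilon$, such that for every tree $s$ of size $K$ and every finitely supported $g$,*
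$$\sum_{x\supseteq s}g(x)^2\le\epsilon\,\theta^{-K}\|g\|^2+C\,\mathcal E^\rho(g).$$

**Proof.** Choose $b$ with $1<b<d/\theta$ and put $\rho=\sqrt b$. For each of the $d^{K-1}$ words of length $K-1$, apply (3) at the root, with $t$ the set of prefixes of that word. Averaging gives
$$\mu(s)\le2d^{-(K-1)}N_{K-1}+8K^2\rho^K\mathcal E^\rho(g).$$
Now apply Lemma 2. The coefficient of $\|g\|^2$ is $2K^q(b/d)^{K-1}$, which is at most $\epsilon\theta^{-K}$ for large $K$. □

**• comparison along cascades**

A *context* is a tree with one distinguished leaf $\square$, called the *hole*. We write $X[B]$ for the result of substituting a tree or context $B$ into the hole of $X$. A *matching* is a set $\mathcal F$ of pairs of contexts in which no two pairs have the same first member and no two have the same second member. For $m=(X,Y)\in\mathcal F$ and a function $f$, put
$$g_m(B)=f(X[B])-f(Y[B]),\qquad\mathcal E_{\mathcal F}(f)=\sum_{m\in\mathcal F}\|g_m\|^2 .$$
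This sum is finite, because a given tree can be written as $X[B]$ in only finitely many ways.

Rotations inside $B$ commute with the move $X[B]\to Y[B]$. This has the following consequence.

**Lemma 4** *For every matching $\mathcal F$ and every $\rho>1$,*
$$\sum_{m\in\mathcal F}\mathcal E^\rho(g_m)\le\frac{4\rho}{\rho-1}\,\mathcal E(f).$$

**Proof.** Write $f_X(B)=f(X[B])$. Then $\mathcal E^\rho(g_m)\le2\mathcal E^\rho(f_X)+2\mathcal E^\rho(f_Y)$. So the left side is at most $4\sum_X\mathcal E^\rho(f_X)$, where $X$ runs over all contexts. In this sum, a pair of trees related by a rotation at $u$ appears once for each prefix $h$ of $u$, namely when the hole is at $h$. Its weight there is $\rho^{-(|u|-|h|)}$, and these weights sum to at most $\rho/(\rho-1)$. □

Rotations act on contexts by treating the hole as a leaf. Write $Y\rightsquigarrow Y^*$ if $Y^*=Y$, or if $Y^*$ is obtained from $Y$ by one rotation at the parent or grandparent of the hole of $Y$. A *cascade* is a matching in which every pair $(X,Y)$ is designated as one of two kinds:

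1. It is *initial*, and $Y\rightsquigarrow X$.
2. It has a specified *predecessor* $(X',Y')$ in the cascade, and there is a context $W$, whose hole is a child of its root, such that $X=X'[W]$ and $Y\rightsquigarrow Y'[W]$.

Suppose $(X',Y')$ is the $K$-th predecessor of $(X,Y)$. Then the address of the hole of $X$ is that of $X'$ followed by a word of length $K$. Let $D_K(X',Y')$ be the set of words that arise in this way as $(X,Y)$ varies. The cascade has *growth* $(M,\theta)$ if $|D_K(m)|\le M\theta^K$ for all $m$ and $K$.

Following predecessors joins $Y[B]$ to $X[B]$ by a path of rotations, which may be arbitrarily long. The theorem says that we need not pay for this length.

**Theorem 5** *Let $\mathcal F$ be a cascade of growth $(M,\theta)$, with $M\geq1$ and $1\le\theta<d$. There is a constant $C$, depending only on $d,M,\theta$, such that $\mathcal E_{\mathcal F}(f)\le C\,\mathcal E(f)$ for all finitely supported $f$.*

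**Proof.** Call $(m,B)$ a *move* if $m=(X,Y)\in\mathcal F$ and $B$ is a tree. If $m$ is initial, put $\sigma(m,B)=g_m(B)$. Otherwise let $m'=(X',Y')$ be its predecessor, and put
$$p(m,B)=(m',W[B]),\qquad\sigma(m,B)=f(Y'[W[B]])-f(Y[B]).$$
Since $X'[W[B]]=X[B]$, we have
$$g_m(B)=\sigma(m,B)+g_{m'}(W[B]). \tag{5}$$

In both cases, a nonzero $\sigma(m,B)$ is the increment of $f$ along one rotation of $Y[B]$, performed one or two levels above the hole. This rotation determines $Y[B]$ and leaves at most $d+d^2$ choices for the address of the hole. That address determines $Y$ and $B$, and $Y$ determines $m$. Therefore
$$\sum_{(m,B)}\sigma(m,B)^2\le(d+d^2)\,\mathcal E(f). \tag{6}$$

Next suppose that $p^i(m,B)=(m',B')$, and let $z\in D_i(m')$ be the corresponding word. Then $B'$ contains the tree $s_z$ of size $i$ formed by the proper prefixes of $z$. Moreover, $(m',B',z)$ determines the tree $X[B]=X'[B']$ and the hole of $X$. So it determines $(m,B)$. In particular $p^i$ is at most $d^i$-to-one.

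Take $K$, $\rho$ and a constant $C_1$ from Proposition 3 with $\epsilon=1/(4M)$. Iterate (5) $K$ times, stopping early if an initial pair is reached. This expresses $g_m(B)$ as a sum of at most $K$ values of $\sigma$, plus the value of $g$ at $p^K(m,B)$ when that move exists. Square and sum over all moves. By (6) and the previous paragraph,
$$\mathcal E_{\mathcal F}(f)\le2K(d+d^2)\sum_{i<K}d^i\;\mathcal E(f)+2\sum_{m\in\mathcal F}\ \sum_{z\in D_K(m)}\ \sum_{B\supseteq s_z}g_m(B)^2 .$$
Apply Proposition 3 to each $g_m$, and then Lemma 4. The last term is at most
$$2M\theta^K\sum_{m\in\mathcal F}\Big(\frac{\theta^{-K}}{4M}\|g_m\|^2+C_1\mathcal E^\rho(g_m)\Big)\le\frac12\,\mathcal E_{\mathcal F}(f)+\frac{8M\theta^KC_1\rho}{\rho-1}\,\mathcal E(f).$$
Since $\mathcal E_{\mathcal F}(f)$ is finite, we may subtract $\frac12\mathcal E_{\mathcal F}(f)$ from both sides. □

In the applications below, the hole of $W$ is always the last child, so the growth is $(1,1)$.

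## 3 Dyck paths

Encode a tree by listing its vertices in preorder, writing $1$ for a node and $0$ for a leaf:
$$w(\bullet)=0,\qquad w\big((A_1,\dots,A_d)\big)=1\,w(A_1)\cdots w(A_d).$$
The words obtained from $\Omega_n$ will be called *valid*. They are the words of length $dn+1$ with $n$ ones in which the $i$-th one has position at most $d(i-1)+1$, for every $i$. Moving a one to the left preserves validity. For $d=2$, deleting the final zero gives a Dyck path of length $2n$, and this is the bijection used in [13, 16].

A *corner flip* exchanges adjacent letters, $01\leftrightarrow10$, provided both words are valid. Let
$$\mathcal D(f)=\sum_{(x,y)}(f(x)-f(y))^2,$$
where the sum is over ordered pairs of trees whose words differ by a corner flip. Let $\tilde P$ be the chain that makes each available corner flip with probability $1/(2dn)$. For fixed $d$, both $P$ and $\tilde P$ give probability $\Theta(1/n)$ to each of their moves. So comparing the chains amounts to comparing $\mathcal D$ with $\mathcal E$.

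For $d=2$, the words $1(10)^{n-2}0100$ and $1(10)^{n-2}1000$ differ by one corner flip. The corresponding triangulations have no diagonal in common, so any path of rotations between them has length at least $n-1$. Hence no choice of canonical paths improves on the factor $O(n)$ of [13].

### 3.1 Comparing corner flips with rotations

The word of a context has the letter $\square$ in place of one zero. Let $\mathcal F_1$ consist of all pairs of contexts with words
$$X=\omega\,\square\,1\,\omega',\qquad Y=\omega\,1\,\square\,\omega' .$$
This is clearly a matching. Up to order, the corner flips are the pairs $(X[\bullet],Y[\bullet])$. Thus $\mathcal D\le2\mathcal E_{\mathcal F_1}$.

**Claim.** $\mathcal F_1$ is a cascade of growth $(1,1)$.

**Proof.** The hole of $X$ is followed by a letter, so it is not the root. Suppose first that it is not a last child. Then its next sibling is a node $(T_1,\dots,T_d)$, and for some context $U$,
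$$X=U\big[(\dots,\square,(T_1,\dots,T_d),\dots)\big],\qquad Y=U\big[(\dots,(\square,T_1,\dots,T_{d-1}),T_d,\dots)\big].$$
These differ by a rotation at the grandparent of the hole of $Y$. We declare such pairs initial.

Otherwise $X=X'[W]$ with $W=(A_1,\dots,A_{d-1},\square)$. The hole of $X'$ is again followed by a one, so $X'$ belongs to a pair $(X',Y')\in\mathcal F_1$. We take this pair as the predecessor. The hole of $Y'$ is a first child, say $Y'=U[(\square,T_1,\dots,T_{d-1})]$. Reading off the words gives
$$Y=U\big[(A_1,\dots,A_{d-1},(\square,T_1,\dots,T_{d-1}))\big],$$
$$Y'[W]=U\big[((A_1,\dots,A_{d-1},\square),T_1,\dots,T_{d-1})\big].$$
So $Y\rightsquigarrow Y'[W]$. The hole of $W$ is always the last child, so each set $D_K(m)$ has at most one element. □

Theorem 5 and (1) now give the following.

**Theorem 6** *For every $d\ge2$ there is a constant $C_d$ such that, for all $n$ and all $f:\Omega_n\to\mathbb R$,*
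$$\mathcal D(f)\le C_d\,\mathcal E(f).$$
*Consequently there is $\kappa_d>0$ such that, for all $n\geq2$ and all $j$,*
$$1-\lambda_j(P)\ge\kappa_d\,\big(1-\lambda_j(\tilde P)\big)\qquad\text{and}\qquad\alpha(P)\ge\kappa_d\,\alpha(\tilde P).$$

**Remark 1.** For $d=2$, no bijection gives a constant smaller than $1$. By the symmetry of the Narayana numbers, a Dyck path has $(n-1)/2$ valleys on average. So the corner-flip graph and the rotation graph both have $|\Omega_n|(n-1)/2$ edges. Now sum the inequality over the indicator functions of single states.

### 3.2 The reverse comparison

In the opposite direction, the canonical path bound has the correct order.

**Theorem 7** *For $d=2$, the least $A$ such that $\mathcal E(f)\le A\,\mathcal D(f)$ for all $f:\Omega_n\to\mathbb R$ is $\Theta(n^2)$.*

**Proof.** The rotation $(T_1,(T_2,T_3))\to((T_1,T_2),T_3)$ moves a one to the left across the word $w(T_1)$. Doing this one position at a time takes at most $2n$ corner flips, and every intermediate word is valid. A corner flip on this path, together with the original position of the moving letter, determines the rotation. So each corner flip lies on at most $2n$ paths, and $A\le4n^2$ by Cauchy–Schwarz.

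For the lower bound, let $\ell(x)$ be the sum, over all nodes of $x$, of the size of the left subtree. Define $\ell'(x)$ in the same way using right subtrees. Then $\ell+\ell'$ counts ancestor–descendant pairs of nodes, so $\ell+\ell'\le\binom n2$.

The rotation above increases $\ell$ by $|T_1|+1$. It increases the number of pairs in the word consisting of a one and a later zero by the same amount. The rotation graph is connected, so these two statistics differ by a constant on $\Omega_n$. Hence a corner flip changes $\ell$ by exactly one. For $f=\exp(8\ell/n)$ this gives
$$\mathcal D(f)\le2n\,(e^{8/n}-1)^2\|f\|^2=O(1/n)\,\|f\|^2 .$$

Call $x$ *heavy* if $\ell(x)\ge\frac34\binom n2$. The trees that are not heavy contribute at most $4^ne^{6(n-1)}$ to $\|f\|^2$. The left comb alone contributes $e^{8(n-1)}$. So for $n\ge4$, heavy trees carry at least half of $\|f\|^2$.

Let $x$ be heavy. At each node $u$ whose subtree has the form $((T_1,T_2),T_3)$, the reverse rotation lowers $\ell$ by $\delta_u=|T_1|+1\le n$. This is the size of the left subtree of $u$ minus $|T_2|$. Summing over these nodes,
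$$\sum_u\delta_u\ge\ell(x)-\ell'(x)\ge\frac12\binom n2 .$$
By concavity, $1-e^{-8\delta_u/n}\ge\delta_u/(2n)$. By Cauchy–Schwarz, the rotations leaving $x$ contribute to $\mathcal E(f)$ at least
$$f(x)^2\sum_u\frac{\delta_u^2}{4n^2}\ \ge\ \frac{f(x)^2}{16n^3}\binom n2^2 .$$
Therefore $\mathcal E(f)=\Omega(n)\|f\|^2$, and $A=\Omega(n^2)$. □

## 4 Tower moves on triangulations

In this section $d=2$. Label the vertices of the polygon $0,\dots,n+1$, and take $\{0,n+1\}$ as the root side. A chord $\{a,a'\}$ with $a<a'$ carries the subtree that describes the triangulation of $a,a+1,\dots,a'$.

Choose a triangle of a triangulation $x$ and one of its sides $e=\{a,a'\}$. Consider the vertices that lie on the same side of $e$ as the triangle and are joined to $a$ or to $a'$. List them as $p_0,\dots,p_k$, in order along the boundary from $a$ to $a'$. Then $x$ contains every chord $p_{j-1}p_j$. If $p_i$ is the apex of the chosen triangle, then $x$ joins $a$ to $p_0,\dots,p_i$ and joins $a'$ to $p_i,\dots,p_k$.

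Now vary $i$, keeping everything outside the polygon $a,p_0,\dots,p_k,a'$ fixed. This gives triangulations $x_0,\dots,x_k$, which we call a *tower*. They all become the same when $e$ is contracted. Consecutive members differ by a flip, just as consecutive members of a lozenge tower differ by a cube.

We regard $e$ and its chosen side as part of the data of a tower, so every triangulation lies in exactly $3n$ towers. The *tower chain* chooses one of these uniformly and moves to a uniform member of it. Its Dirichlet form is $\mathcal H(f)/(3n|\Omega_n|)$, where
$$\mathcal H(f)=\sum_{\tau}\sum_{x\in\tau}\big(f(x)-\bar f_\tau\big)^2$$
and $\bar f_\tau$ is the mean of $f$ on the tower $\tau$. One step of this chain can replace every diagonal.

### 4.1 Three cascades

A *right arm* is a context $V=(A_1,(A_2,\dots,(A_i,\square)\dots))$ with $i\ge0$. A *left arm* is the mirror image of a right arm. For a right arm $V$, put
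$$V^\flat=(\dots((\bullet,A_1),A_2)\dots,A_i).$$
Call a context *left* if its hole is the root or a left child. Consider the following families, where $V$ is a right arm and $T,R$ are trees.

| family | $X$ | $Y$ | context $U$ |
|---|---|---|---|
| $\mathcal F_1$ | $U[(V,(T,R))]$ | $U[(V[(\square,T)],R)]$ | arbitrary |
| $\mathcal F_2$ | $U[(V,T)]$ | $U[V[(\square,T)]]$ | left |
| $\mathcal F_3$ | $U[(\bullet,V)]$ | $U[(V^\flat,\square)]$ | left |

The first is the cascade of Section 3, written in terms of trees.

**Claim.** $\mathcal F_2$ and $\mathcal F_3$ are cascades of growth $(1,1)$.

**Proof.** Let $h$ be the address of the hole of $U$. It does not end in $2$. In $\mathcal F_2$, the holes of $X$ and $Y$ have addresses $h12^i$ and $h2^i1$. In $\mathcal F_3$, they have addresses $h2^{i+1}$ and $h2$. In each of the four cases the address determines $h$, and then the context determines the pair. So both families are matchings.

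When $i=0$ we have $X=Y$, and the pair is initial. When $i\ge1$, write $V=V'[W]$ with $W=(A_i,\square)$, and take as predecessor the pair built from $V'$. Then $X=X'[W]$. In $\mathcal F_2$, we pass from $Y$ to $Y'[W]$ by the rotation
$$(A_i,(\square,T))\to((A_i,\square),T).$$
In $\mathcal F_3$, we do so by the rotation
$$((V'^\flat,A_i),\square)\to(V'^\flat,(A_i,\square)).$$
These take place at the grandparent and at the parent of the hole, respectively. □

Reflection is an automorphism of the rotation graph. So the conclusion of Theorem 5 also holds for the mirror images $\bar{\mathcal F}_1,\bar{\mathcal F}_2,\bar{\mathcal F}_3$.

### 4.2 Comparing tower moves with flips

**Theorem 8** *There is an absolute constant $C$ such that, for all $n$ and all functions $f$ on triangulations of a convex $(n+2)$-gon,*
$$\tfrac18\,\mathcal E(f)\le\mathcal H(f)\le C\,\mathcal E(f).$$
*Hence the tower chain and the flip chain have the same log-Sobolev constant, and the same value of $1-\lambda_j$ for every $j$, up to absolute constant factors.*

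**Proof.** Every flip joins consecutive members of some tower: take $e$ to be a side of its quadrilateral. Within a tower,
$$\sum_i(f(x_i)-f(x_{i+1}))^2\le4\sum_i(f(x_i)-\bar f_\tau)^2 .$$
Since $\mathcal E$ counts ordered pairs, this gives the lower bound.

For the upper bound, we choose a base point $x_\tau$ in each tower and use
$$\mathcal H(f)\le\sum_\tau\sum_{x\in\tau}\big(f(x_\tau)-f(x)\big)^2 .$$
We will write each pair $(x_\tau,x)$ as $(X[B],Y[B])$, with $(X,Y)$ in one of the cascades above. Let $e=\{a,a'\}$ with $a<a'$.

*Case 1: the $p_j$ lie between $a$ and $a'$.* Let $A_j$ be the subtree carried by $p_{j-1}p_j$, and let $U$ be the context whose hole is at $e$. Then $x_i=U[(L_i,R_i)]$, where
$$L_i=(\dots((\bullet,A_1),A_2)\dots,A_i),\qquad R_i=(A_{i+1},(\dots,(A_k,\bullet)\dots)).$$
If $U$ is left, take $x_\tau=x_0$. Then $(x_0,x_i)=(X[R_i],Y[R_i])$ for the pair of $\mathcal F_3$ whose arm is built from $A_1,\dots,A_i$. If $U$ is not left, take $x_\tau=x_k$ and use $\bar{\mathcal F}_3$.

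*Case 2: the $p_j$ lie outside the interval $[a,a']$.* Let $T$ be the subtree carried by $e$.

Suppose first that $a>0$ and $a'<n+1$. The list $p_0,\dots,p_k$ decreases from $a-1$ to its smallest element, jumps to its largest element, and then decreases to $a'+1$. So the smallest and largest elements are joined in every member of the tower. Let $U$ be the context whose hole is at this chord.

Take as $x_\tau$ the member whose apex is the smallest $p_j$. It has the form $U[((L,T),R)]$. The members with apex less than $a$ are
$$U\big[(V[(B,T)],R)\big],\qquad\text{where }L=V[B]\text{ and }V\text{ is a right arm}.$$
These are paired with $x_\tau$ by $\mathcal F_2$, using the left context $U[(\square,R)]$. The members with apex greater than $a'$ are
$$U\big[(L,\bar V[(T,B)])\big],\qquad\text{where }R=\bar V[B]\text{ and }\bar V\text{ is a left arm}.$$
These are paired with $x_\tau$ by $\bar{\mathcal F}_1$.

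If $a'=n+1$, take as $x_\tau$ the member with apex $0$, which has the form $(L,T)$. The members of the tower are the trees $V[(B,T)]$ with $L=V[B]$, and we use $\mathcal F_2$ with $U=\square$. If $a=0$, we use $\bar{\mathcal F}_2$ symmetrically.

It remains to check that no term is used twice. The pair $(X,Y)$ and the tree $B$ determine $x=Y[B]$. They also determine $e$, which corresponds to the parent of the hole of $Y$ in Case 1 and to its sibling in Case 2. The two cases use different cascades, so the tower is determined. Hence
$$\mathcal H\le\mathcal E_{\mathcal F_3}+\mathcal E_{\bar{\mathcal F}_3}+\mathcal E_{\mathcal F_2}+\mathcal E_{\bar{\mathcal F}_2}+\mathcal E_{\bar{\mathcal F}_1},$$
and Theorem 5 bounds each term. The last assertion follows from (1). □

## 5 Other applications

**• Arbitrary rewriting rules.** Return to general $d$. For trees $s,t$ of the same positive size, let
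$$\mathcal E_{s,t}(f)=\sum_u\sum_{x\supseteq us}(f(x)-f(x'))^2,$$
where $x'$ is the result of applying $s\to t$ at $u$. For $d=2$, these rules are the tree diagrams of Thompson's group $F$ [4]. Lemma 1 gives $\mathcal E_{s,t}\le4|s|^2\mathcal E$. The dependence on $s$ can be removed.

**Theorem 9** *For every $d\geq2$ there is a constant $C$ such that $\mathcal E_{s,t}(f)\le C\,\mathcal E(f)$ for all rules $s\to t$ and all finitely supported $f$.*

**Proof.** For trees $s,s^*,t$ of the same size, we have $\mathcal E_{s,t}=\mathcal E_{t,s}$ and $\mathcal E_{s,t}\le2\mathcal E_{s,s^*}+2\mathcal E_{s^*,t}$. So it suffices to bound
$$\Lambda=\max_s\ \mathcal E_{s,c_{|s|}}(f).$$
The maximum exists because only finitely many $s$ give a nonzero value. Take $K,\rho,C_1$ from Proposition 3 with $\theta=1$ and $\epsilon=1/4$.

Let $s$ attain the maximum. If $|s|\le dK$, then $\Lambda\le(dK)^2\mathcal E(f)$ by Lemma 1. Otherwise, take a deepest node of $s$ whose subtree $s_0$ has size at least $K$. Then $K\le|s_0|\le dK$. Let $s'$ be $s$ with $s_0$ replaced by a leaf, and say that this is the $i$-th leaf of $s'$. Let $t$ be the comb $c_{|s'|}$ with $s_0$ substituted for its $i$-th leaf. At most $dK$ nodes of $t$ lie off its right spine, so Lemma 1 gives
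$$\mathcal E_{t,c_{|s|}}(f)\le(dK)^2\mathcal E(f).$$

Let $\mathcal F$ consist of the pairs $\big(U[s'[\mathbf A]],\,U[c_{|s'|}[\mathbf A]]\big)$. Here $U$ is any context, the $i$-th entry of $\mathbf A$ is $\square$, and its other entries are trees. In either member, the hole has a fixed address relative to the hole of $U$. So $\mathcal F$ is a matching, and
$$\mathcal E_{\mathcal F}(f)=\mathcal E_{s',c_{|s'|}}(f)\le\Lambda .$$
The tree $s_0$ contains a tree of size $K$. Proposition 3 and Lemma 4 therefore give
$$\mathcal E_{s,t}(f)=\sum_{m\in\mathcal F}\ \sum_{B\supseteq s_0}g_m(B)^2\le\frac\Lambda4+\frac{4C_1\rho}{\rho-1}\,\mathcal E(f).$$
Hence $\Lambda\le2\mathcal E_{s,t}(f)+2\mathcal E_{t,c_{|s|}}(f)\le\Lambda/2+C'\mathcal E(f)$, where $C'$ depends only on $d$. □

**• A log-Sobolev inequality for corner flips.** To turn Theorem 6 into a mixing bound, we need a log-Sobolev inequality for the known chain. It follows from standard tools.

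Identify a valid word with the set of positions of its ones. These sets are the bases of the transversal matroid presented by the intervals $[1,m_i]$, where $m_i=d(i-1)+1$ and $1\le i\le n$. This is the viewpoint of [2, 3, 6]. For an independent set $S$ of size $n-1$, let $\Lambda_S$ be the set of bases containing $S$.

We use two published inequalities. First, Cryan, Guo and Mousa [7, Lemma 11] proved that deleting a random element of a uniform basis of a rank-$n$ matroid contracts entropy by the factor $1-1/n$. By the chain rule for entropy, this says that for all $F\ge0$,
$$|\Omega_n|\,\mathrm{Ent}_\pi(F)\le\sum_S|\Lambda_S|\,\mathrm{Ent}_{\Lambda_S}(F), \tag{7}$$
where $\mathrm{Ent}_{\Lambda_S}$ refers to the uniform measure on $\Lambda_S$. Second, for the uniform measure on $k\ge2$ points, $\mathrm{Ent}(f^2)\le O(\log k)\,\mathrm{Var}(f)$ [9, Theorem A.1].

**Proposition 10** *For fixed $d$, all $n\ge2$ and all $f:\Omega_n\to\mathbb R$,*
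$$|\Omega_n|\,\mathrm{Ent}_\pi(f^2)\le O(n^2\log n)\,\mathcal D(f).$$

**Proof.** A set of $n$ positions is a basis exactly when it has at least $i$ elements in $[1,m_i]$ for every $i$. Given $S$, let $i$ be the first index at which $S$ fails this condition. Then $S$ has exactly $i-1$ elements in $[1,m_i]$, and it is completed to a basis by precisely the vacant positions in that interval. So $|\Lambda_S|=m_i-(i-1)\ge m_i/2$. In particular, if two members of $\Lambda_S$ differ in positions $j<k$, then $|\Lambda_S|\ge(k-j)/2$.

Let $x^{jk}$ denote the word $x$ with its letters in positions $j$ and $k$ exchanged. The two inequalities above give
$$|\Omega_n|\,\mathrm{Ent}_\pi(f^2)\le O(\log n)\sum_{j<k}\frac1{k-j}\sum_{x:\,x_j=0,\ x_k=1}\big(f(x)-f(x^{jk})\big)^2 .$$
We join $x$ to $x^{jk}$ by the usual path for a long transposition. First move the one from position $k$ to position $j$. Then move the zero from position $j+1$ to position $k$. Each step either does nothing or changes $01$ into $10$, so every word on the path is valid.

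The path has at most $2(k-j)$ steps and uses each pair of adjacent positions at most twice. For fixed $j$ and $k$, each step is injective in $x$. So the inner sum is at most $4(k-j)\mathcal D(f)$. There are $O(n^2)$ pairs $j<k$. □

**• Non-crossing spanning trees.** Consider the non-crossing spanning trees on $n+1$ points in convex position. The flip chain $Q$ of [2] deletes a uniformly random edge. It then adds an edge chosen uniformly among those that restore a non-crossing spanning tree.

Color the given points black, and insert a white vertex between each two consecutive ones to form a convex $(2n+2)$-gon. Each face of a quadrangulation of this polygon has two opposite black vertices. Joining them in every face gives a non-crossing spanning tree. This is a classical bijection. Its inverse joins each white vertex to all black vertices of the region of the polygon, cut along the tree, in which it lies. So we may identify the state space of $Q$ with $\Omega_n$ for $d=3$.

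A rotation changes the quadrangulation inside one hexagon. If the black vertices of this hexagon are $a,b,c$, its three quadrangulations give the edge sets $\{ab,ac\}$, $\{ab,bc\}$ and $\{ac,bc\}$. So a rotation exchanges a single edge of the spanning tree. A given edge is removed by at most four rotations, one for each side of its face.

For a forest $S$ with $n-1$ edges, let $\Lambda_S$ now be the set of non-crossing spanning trees containing $S$, and let $\bar f_S$ be the mean of $f$ on it. Every rotation lies within some $\Lambda_S$, and the rotations within $\Lambda_S$ form a graph of maximum degree at most four. Therefore
$$\mathcal E(f)\le16\sum_S\sum_{x\in\Lambda_S}\big(f(x)-\bar f_S\big)^2=16\,n\,|\Omega_n|\,\mathcal E_Q(f).$$
Combining this with Theorem 6 and Proposition 10 gives $\alpha(Q)^{-1}=O(n^3\log n)$. The matrix $Q$ is a positive combination of orthogonal projections, so it has no negative eigenvalues. Since $\log|\Omega_n|=O(n)$, inequality (2) yields the following.

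**Corollary 11** *For $n\ge2$ and $0<\epsilon<1$, the flip chain on non-crossing spanning trees of $n+1$ points in convex position has mixing time*
$$\tau(\epsilon)=O\big(n^3\log n\,\log(n/\epsilon)\big).$$

## 6 Conclusions

The two comparisons in [16] lose their polynomial factors for different reasons. For lozenge tilings, there are regions in which tower moves really are much faster than single-site moves. For triangulations, the factor $n$ comes entirely from charging for path length. Neither corner flips nor tower moves have more than a constant factor of advantage over diagonal flips, on any test function.

Several questions remain. We do not know the best value of $C_2$ in Theorem 6; Remark 1 shows only that it is at least $1$. We do not know whether a bounded constant can be certified by a multicommodity flow in the sense of [8]. Nor do we know whether some other bijection sends every corner flip to a bounded number of diagonal flips.

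It would also be interesting to find the true comparison constant between tower moves and single-site moves on the regular hexagon, and to see whether a Hardy inequality helps with the comparisons used for planar maps [5]. Our proof of Lemma 2 depends on the fact that any two patterns of the same size are joined by a short sequence of rotations, so new ideas would be needed in both settings.
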